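# The Bit Complexity of Distributed Fixed Point Methods in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point iteration converges for a contraction in any norm, without knowing the norm. We determine what this property costs once the iterates are compressed. Suppose that the average of two Lipschitz maps on $\mathbb R^d$, held by two nodes, contracts at rate $\rho$ in an unknown inner-product norm within a factor $\chi$ of the Euclidean one. In high dimension, finding the fixed point to accuracy $\varepsilon$ takes
$$\Theta\Big(\frac d\rho\,\log(2\chi)\,\log\frac\chi\varepsilon\Big)$$
bits. The lower bound holds for affine maps, and for all randomized methods that access the maps by evaluation, with any encoding, memory and local steps. In particular, a problem that the plain iteration solves in $t$ steps can require $\Omega(t^2)$ steps from every method that sends a bounded number of bits per coordinate.

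## 1 Introduction

Distributed methods often save communication by compressing the vectors they exchange. Chraibi, Khaled, Kovalev, Richtárik, Salim and Takáč [1] showed how to do this for a general fixed point iteration. Their variance reduced method converges linearly with any unbiased compressor of bounded relative variance, provided that the map contracts in the Euclidean norm.

Many iterations contract only in some other norm. Vu–Condat splitting [2, 3], one of the examples in [1], is normally analyzed in an inner product that depends on the problem data. A linear iteration with spectral radius below one contracts in a suitable inner product, although its Euclidean error may grow for a while [4].

Without compression this hardly matters. If the two norms differ by a factor $\chi$, the iteration count changes from order $\rho^{-1}\log(1/\varepsilon)$ to order $\rho^{-1}\log(\chi/\varepsilon)$, and the algorithm stays the same. We ask whether the guarantee of [1] can be extended in the same way, with a number of bits per coordinate that does not depend on $\chi$. It cannot.

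Our contributions are the following.

- We prove that every method needs $\Omega(d\rho^{-1}\log(2\chi)\log(\chi/\varepsilon))$ bits, even for two affine maps with Euclidean Lipschitz constant $6$ (Theorem 1). On the same instances, the factor $\log(2\chi)$ disappears if the norm is revealed.
- We match this bound by refining the messages of the variance reduced method (Theorem 2). This gives the optimal number of rounds for every bit budget, up to absolute constants.
- We show that without refinement, the method of [1] is slower by a power of $\chi$, whatever its stepsizes (Theorem 3).

### 1.1 Related Work

**Compressed fixed point methods.** The method of [1] builds on compressed differences [5]. Li et al. [6] treat compressed iterations with biased stochastic operators. Diakonikolas [7] studies stochastic fixed point problems in normed spaces, without a communication constraint. The refinement step we use is the multi-step compression of [8, 9], and our rounding scheme is a variant of [10].

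**Communication lower bounds.** Tsitsiklis and Luo [11] and Korhonen and Alistarh [12] give bounds for general protocols. These are of the order of the cost of describing the solution to each node, and have no factor $1/\rho$. Bounds quadratic in $d$ are known for exact linear systems [13] and for nonsmooth problems with binary oracles [14]. Lin, Kostina and Hassibi [15] bound the contraction factor of quantized gradient methods. The bounds of [8, 9, 16] multiply an iteration count by the compression variance. They concern restricted classes of methods under Euclidean assumptions.

To our knowledge, no earlier lower bound shows that the precision needed per iteration grows with the distortion of the metric.

**Oracle lower bounds.** Shift operators are the standard hard instances for linear equations and contractions [17, 18]. Splitting a chain between two machines is due to Arjevani and Shamir [19]. The use of a random rotation to make adaptive queries behave like a block Krylov method follows [20, 21]. See [22] for recent bounds on products without transposes. These matrix–vector bounds count exact products. Our new step is to charge each query for its precision and to bound the Krylov degree that a given total charge can reach.

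Section 2 defines the problem and the class of methods. Section 3 states the lower bound, and Section 4 gives the matching method. All proofs are in the appendix.

## 2 Background

### 2.1 Distributed fixed point in an unknown metric

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_P^2=x^\top Px$. Logarithms are in base $2$ unless indicated. Node $i$ holds a map $\mathcal T_i:\mathbb R^d\to\mathbb R^d$. The nodes seek the fixed point $x^\star$ of
$$\mathcal T=\frac1n\sum_{i=1}^n\mathcal T_i .$$

**Assumption 1.** We have $\|x^\star\|\le1$, and there is a positive definite $P$ such that for all $x,y$,
$$\|x\|\le\|x\|_P\le\chi\|x\|,\qquad \|\mathcal T(x)-\mathcal T(y)\|_P^2\le(1-\rho)\|x-y\|_P^2 .$$

**Assumption 2.** For some $c\ge1$, each $\mathcal T_i$ is $c$-Lipschitz in the Euclidean norm and satisfies $\|\mathcal T_i(0)\|\le c$.

A method knows $\rho$, $\chi$ and $c$, but not $P$. The Euclidean setting of [1] corresponds to $\chi=1$. For a target accuracy $\varepsilon$, put
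$$N:=\frac1\rho\log\frac\chi\varepsilon .$$
The uncompressed iteration $x^{k+1}=\mathcal T(x^k)$, started at $0$, reaches accuracy $\varepsilon$ in $O(N)$ steps.

### 2.2 Compression and communication

For upper bounds we use the same compressors as [1].

**Assumption 3.** The random map $\mathcal C$ satisfies $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ for all $v$, where $\omega>0$. Each call uses fresh randomness.

For the lower bound we only count bits.

**Definition.** A *$(K,M)$-method* has a shared random seed, independent of the maps, and runs for $K$ rounds.

1. In each round, every node evaluates its own map at one point. The point may depend on the seed, all earlier messages, and the node's own earlier evaluations.
2. Messages, possibly empty, are then broadcast. For each seed there are at most $2^M$ possible message sequences, which we call transcripts.
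3. The output $\hat x$ is a function of the seed and the transcript.

The method has *accuracy $\varepsilon$* if $\|\hat x-x^\star\|\le\varepsilon$ with probability at least $1/2$.

All rules are arbitrary measurable functions, and evaluations and local arithmetic are exact. Biased compression, error feedback and momentum are therefore allowed. Local steps are rounds without messages. A master may broadcast exact vectors for free, since they are functions of the seed and the transcript.

## 3 The lower bound

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\rho\le1/4$, $\chi\ge1$, $0<\varepsilon\le2^{-8}$ and $K\ge1$, and let $d\ge C_0(K+N)^8$ be even. There is a random pair of affine maps satisfying Assumptions 1 and 2 with $c=6$ on which every $(K,M)$-method of accuracy $\varepsilon$ has
$$K\ge\frac N{16}\qquad\text{and}\qquad M\ge c_0\,d\,N\log(2\chi).$$

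Thus each of the $\Theta(N)$ steps of the plain iteration must be paid for with $\Omega(\log(2\chi))$ bits per coordinate. Taking many more steps with shorter messages does not reduce the total.

The proof allows each message to depend on the evaluations of both nodes. It therefore also covers a single node that holds $\mathcal T$ and evaluates it at iterates decoded from its messages, which is the case $n=1$ of [1].

Here is the idea. A query described by few bits has a component outside the span of the vectors computed so far. We show that the product of the relative sizes of these components is at least $2^{-O(1+M/d)}$. Each component behaves like a random vector, and the hard matrix amplifies random vectors by a power of $\chi$ before contracting them.

The way in which a method reuses earlier evaluations is described by a nilpotent matrix $H$. The amplification forces a power of $H$ to be small on all but $O(M/(d\log(2\chi)))$ directions. This limits the degree of the matrix polynomial that the method can effectively apply, whereas the fixed point requires degree $\Omega(N)$.

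### 3.1 Examples

**A quadratic slowdown.** Take $\rho=1/4$, $\varepsilon=2^{-8}$ and $\chi=2^t$. The plain iteration needs $O(t)$ steps. Every method that sends $O(1)$ bits per coordinate in each round needs $\Omega(t^2)$ rounds.

**A known metric.** The maps in Theorem 1 are $2$-Lipschitz in $\|\cdot\|_P$. If $P$ is given to the nodes, they can work in the coordinates $P^{1/2}x/\chi$. There the distortion is $1$ and accuracy $\varepsilon/\chi$ suffices, so Theorem 2 below uses only $O(dN)$ bits. The factor $\log(2\chi)$ is the cost of not knowing $P$.

## 4 A matching method

We run the variance reduced method of [1] with stepsizes $\alpha=1$ and $\eta=1/2$, and refine each message $R$ times. Put $\theta=(\omega/(1+\omega))^R$.

> **Algorithm 1: Variance reduction with refined messages**
>
> Start from $x^0=h_1^0=\dots=h_n^0=0$. For $k=0,1,2,\dots$:
>
> 1. Node $i$ sets $v_i=\mathcal T_i(x^k)-h_i^k$ and $z_i=0$.
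> 2. It repeats $R$ times: send $\delta=\mathcal C(v_i-z_i)$ and set $z_i\leftarrow z_i+\delta/(1+\omega)$.
> 3. Everyone sets $h_i^{k+1}=h_i^k+z_i/(1-\theta)$ and $x^{k+1}=\frac12x^k+\frac1{2n}\sum_i h_i^{k+1}$.

**Theorem 2.** Let Assumptions 1–3 hold and take
$$R=\left\lceil\frac{\log(1+6c^2\chi^2)}{\log(1+1/\omega)}\right\rceil .$$
Then Algorithm 1 satisfies $\mathbb E\|x^k-x^\star\|^2\le2\chi^2(1-\rho/2)^k$. Moreover, for $\varepsilon\le1/2$ there is a $(K,M)$-method of accuracy $\varepsilon$ with
$$K=O(N),\qquad M=O\big(nN(d\log(2c\chi)+\log N)\big).$$

The two theorems determine the tradeoff between rounds and bits.

**Corollary 1.** Let $n=2$ and $c=6$, and let $\rho,\chi,\varepsilon$ be as in Theorem 1. Suppose that each round carries $\lfloor bd\rfloor$ bits, where $b>0$, and put
$$K_b=\frac1\rho\Big(1+\frac{\log(2\chi)}b\Big)\log\frac\chi\varepsilon .$$
For even $d\ge C_0(2K_b)^8$, the least number of rounds that guarantees accuracy $\varepsilon$ is $\Theta(K_b)$.

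For the upper bound, spread each message of Theorem 2 over several rounds. For the lower bound, apply Theorem 1 with $M\le Kbd$ to any method with $K\le K_b$.

Refinement cannot be replaced by a better choice of stepsizes. For $n=1$, the method of [1] is
$$\delta^k=\mathcal C(\mathcal T(x^k)-h^k),\quad h^{k+1}=h^k+\alpha\delta^k,\quad x^{k+1}=(1-\eta)x^k+\eta(h^k+\delta^k).\tag{1}$$

**Theorem 3.** Let $\rho\le1/4$ and $\omega\ge1/8$, and let $\chi$ exceed an absolute constant. There are an affine map and a compressor satisfying Assumptions 1–3, with $c=3$, for which the following holds. For all $\alpha,\eta\in(0,1]$, iteration (1) started from $x^0=h^0=0$ satisfies either $\sum_k\mathbb E\|x^k-x^\star\|^2=\infty$, or
$$\mathbb E\|x^k-x^\star\|^2\ge(1-\rho\chi^{-1/20})^{2k}\quad\text{for all }k.$$

### 4.1 Examples and scope

**Constant variance.** For $\omega=1/8$ and constant $c$, Algorithm 1 sends $O(N\log(2\chi))$ messages per node. Iteration (1), when it converges linearly, can need $\Omega(\chi^{1/20}\rho^{-1}\log(1/\varepsilon))$.

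**Large variance.** For $\omega\ge1$ and constant $c$, Algorithm 1 sends $O(\omega N\log(2\chi))$ messages per node. Random sparsification followed by rounding attains variance $\omega$ with $O(d/\omega)$ bits and one exponent. Corollary 1 with $b=\Theta(1/\omega)$ shows that no method with messages of that length does better in order.

**Scope.** The bounds match for two nodes and constant $c$. We do not determine the dependence on $n$ and $c$, and the absolute constants are far from optimized. The lower bound assumes that the maps are accessed by evaluation. It does not apply to a specific splitting method whose metric the nodes can use.

# Appendix

## A Basic Facts

We use two standard facts.

**Fact 1.** Let $Q$ be a Haar orthogonal matrix. Suppose that we observe finitely many products $Qx$ or $Q^\top z$, choosing each argument as a function of the earlier observations. Conditionally on the observations, $Q$ is uniform among the orthogonal matrices consistent with them. In particular, suppose that they specify the restriction of $Q$ to a subspace $V$, and determine a unit vector $z\perp QV$. Then $Q^\top z$ is uniform on the unit sphere of $V^\perp$.

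**Fact 2.** Let $g$ be uniform on the unit sphere of an $s$-dimensional subspace with orthogonal projector $\Pi$. For any vector $y$ and matrix $F$,
$$\mathbb E\langle g,y\rangle^2\le\frac{\|y\|^2}s,\qquad \mathbb E\,g^\top Fg=\frac{\operatorname{tr}(\Pi F)}s,\qquad \operatorname{Var}(g^\top Fg)\le\frac{2\|F\|^2}s .$$
If $Y$ is a $2k$-dimensional subspace of the range of $\Pi$, then $\operatorname{dist}(g,Y)^2$ has the law $\mathrm{Beta}(s/2-k,k)$. Hence, for $0<a<s/2-k$,
$$\mathbb E\operatorname{dist}(g,Y)^{-2a}=\prod_{i=0}^{k-1}\frac{s/2-k+i}{s/2-k+i-a}.\tag{2}$$

If $H$ is nilpotent and $H^\ell$ has rank $p$, then $H^{\ell+p}=0$. We need a quantitative version of this statement, in the spirit of Carleman's resolvent bound for nilpotent operators.

**Lemma 1.** Let $H$ be a nilpotent operator on a finite-dimensional real inner-product space with norm $|\cdot|$, and let $|H|\le\sqrt2$. Suppose that, for some $\ell\ge1$, we have $|H^\ell y|^2\le2^{-\ell}|y|^2$ on a subspace $F$ of codimension at most $p$. Then for all $j\ge0$,
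$$|H^j|\le2^\ell\cdot34^{400p}\cdot0.9^{\,j}.$$

*Proof.* Define $|y|_*^2=\sum_{i=0}^{\ell-1}2^i|H^iy|^2$. Then $|y|\le|y|_*\le2^\ell|y|$ and $|H|_*\le\sqrt2$. For $y\in F$,
$$2|Hy|_*^2=|y|_*^2-|y|^2+2^\ell|H^\ell y|^2\le|y|_*^2 .$$
Work in the new inner product, and let $\Pi$ be the orthogonal projector onto $F$. Then $|H\Pi|_*\le0.71$, and $E=H(I-\Pi)$ has squared Frobenius norm at most $2p$.

Choose an orthonormal basis in which $H$ is strictly upper triangular. Give each index the squared norm of the corresponding column of $E$ as its mass. Scan the indices in order, extending the current interval while its mass stays at most $1/100$. When the next index would exceed this bound, close the interval and make that index a singleton. Each closure uses mass greater than $1/100$, so we obtain at most $400p+1$ intervals.

Write $H=H_0+H_1$, where $H_0$ is the block diagonal part for this partition. Singleton blocks are zero, and every other block has norm at most $0.71+0.1$. Thus $|H_0|_*\le0.81$ and $|H_1|_*\le3$.

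Since $H_1$ is strictly block upper triangular, any product of copies of $H_0$ and $H_1$ with more than $400p$ factors $H_1$ vanishes. Therefore
$$|H^j|_*\le\sum_{i\le400p}\binom ji3^i\,0.81^{j-i}\le\Big(\frac3{0.09}\Big)^{400p}(0.09+0.81)^j .$$
Returning to $|\cdot|$ costs a factor $2^\ell$. ∎

## B Proof of Theorem 1

Throughout, $C_0$ is a sufficiently large absolute constant. Put
$$r=\frac d2,\quad k=K+1,\quad q=1-\rho,\quad \gamma=\log\frac1q,\quad m=\lfloor\log_9\chi\rfloor,\quad \tau=\frac m\gamma .$$
Then $q^2\ge1/2$, $\rho\le\gamma\le2\rho$, $N\ge8/\rho\ge32$, $m\le N/12$ and $\tau\le N/3$. Choose an integer $L\in[K+2N,K+3N]$ such that $m+1$ divides $r-L$.

### B.1 The hard instance

The matrix has a small part that carries the solution and a large part that amplifies errors.

For the first part, let $a_j=q^{\max(0,j-\tau)}$. On $\mathbb R^L$, with orthonormal basis $u_0,\dots,u_{L-1}$, define
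$$Zu_j=\frac{a_{j+1}}{a_j}u_{j+1}\quad(j<L-1),\qquad Zu_{L-1}=0 .$$
For the second part, on $\mathbb R^{m+1}$ with orthonormal basis $e_0,\dots,e_m$, define
$$Je_i=2e_{i+1}\quad(i<m),\qquad Je_m=qe_m .$$
Let $S$ be the cyclic permutation matrix of order $(r-L)/(m+1)$. This order exceeds $L$. Set
$$A=Z\oplus(J\otimes S)\in\mathbb R^{r\times r},\qquad w_j=\frac{\|J^j\|_F^2}{m+1},\qquad \sigma^2=\sum_{j<L}a_j^2 .$$
Note that $A^ju_0=a_ju_j$ for $j<L$, and that $a_{j+1}\ge qa_j$.

**Lemma 2.**

(a) We have $\|A\|\le\sqrt5$. There is $P_0$ with $\|x\|\le\|x\|_{P_0}\le\chi\|x\|$ and $\|Ax\|_{P_0}\le q\|x\|_{P_0}$. The same statements hold for $J$.

(b) We have $w_0=1$, $w_{j+1}\ge q^2w_j$ and $\|A^j\|^2\le(m+1)w_j$. For $\ell\le m/2$, we have $w_\ell\ge4^\ell/2$.

(c) We have $\sigma^2\le N$. There is an integer $D\ge N/16$ with $\sum_{D\le j<L}a_j^2\ge\varepsilon\sigma^2/4$.

*Proof.* (a) We have $\|Z\|\le1$, and $JJ^\top$ is diagonal with entries at most $5$. The matrix $Z$ contracts by $q$ in the diagonal norm that gives $u_j$ the length $2^mq^j/a_j\in[1,2^m]$.

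If $m=0$, then $J=q$ and the Euclidean norm works. Otherwise, in the coordinates $y_i=(2/q)^{m-i}x_i$, the matrix $J$ acts by
$$y\mapsto q\,(0,y_0,\dots,y_{m-2},\,y_{m-1}+y_m).$$
It therefore multiplies the quadratic form $\Phi=\sum_{i<m}y_i^2+(\sum_{i\le m}y_i)^2$ by at most $q^2$. By Cauchy–Schwarz, $\|y\|^2/(m+2)\le\Phi\le(m+2)\|y\|^2$. Also $\|x\|\le\|y\|\le3^m\|x\|$. So the norm $\sqrt\Phi$ has distortion at most $(m+2)3^m\le9^m\le\chi$. Normalize it, tensor it with the Euclidean inner product, and take the direct sum with the norm for $Z$.

(b) Each application of $J$ multiplies the length of $J^je_i$ by $2$ or by $q$. This gives $w_{j+1}\ge q^2w_j$. Since $\|Z^j\|\le a_j\le\|J^je_0\|$, we have $\|A^j\|\le\|J^j\|_F$. Finally, $\|J^\ell e_i\|=2^\ell$ for the $m-\ell+1\ge(m+1)/2$ indices $i\le m-\ell$.

(c) First, $\sigma^2\le\tau+1+1/\rho\le N$. Put
$$D_1=\lfloor\tau/2\rfloor,\qquad D_2=\lfloor\log(1/\varepsilon)/(2\gamma)\rfloor,\qquad D=D_1+D_2 .$$
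Then $D\le N/2$. Using $m\ge\frac14\log\chi-1$, we also get
$$D\ge\frac{m+\log(1/\varepsilon)}{4\rho}-2\ge\frac{\frac14\log\chi+\log(1/\varepsilon)-3}{4\rho}\ge\frac N{16}.$$
Let $\Sigma_t=\sum_{j=t}^\infty a_j^2$. Since $\Sigma_0\ge\tau$, we have $\Sigma_{D_1}=\Sigma_0-D_1\ge\Sigma_0/2$. Hence $\Sigma_D\ge q^{2D_2}\Sigma_{D_1}\ge\varepsilon\sigma^2/2$. Moreover $a_{j+i}\le q^{i-\tau}a_j$ and $L-D\ge N\ge\tau+1/(2\gamma)$, so $\Sigma_L\le\Sigma_D/2$. ∎

Let $O$ and $Q$ be independent Haar orthogonal $r\times r$ matrices, and let $\nu=\sqrt q$. For $(y,z)\in\mathbb R^r\times\mathbb R^r$, define
$$\mathcal T_1(y,z)=\Big(\frac2\nu\,O\Big(AQ^\top z+\frac{u_0}{2\sigma}\Big),\ 0\Big),\qquad \mathcal T_2(y,z)=\big(0,\ 2\nu\,QO^\top y\big).$$
In the norm $\|(y,z)\|_P^2=\|O^\top y\|_{P_0}^2+\|Q^\top z\|_{P_0}^2$, their average contracts by $\nu=\sqrt{1-\rho}$, and each map is $2$-Lipschitz. In the Euclidean norm, each has Lipschitz constant at most $2\sqrt5/\nu\le6$, and $\|\mathcal T_i(0)\|\le2$.

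The fixed point $x^\star=(y^\star,z^\star)$ satisfies
$$2Q^\top z^\star=\frac1\sigma\sum_{j<L}a_ju_j=:x^\sharp .$$
Since $x^\sharp$ is a unit vector, $\|z^\star\|=1/2$ and $\|y^\star\|=1/(2\nu)$. Thus $\|x^\star\|\le1$, and Assumptions 1 and 2 hold.

### B.2 The queries of node 1

Fix a seed for which the method succeeds with probability at least $1/2$ over $(O,Q)$. List the $z$-parts of the $K$ queries of node 1, followed by the $z$-part $\hat z$ of the output. Orthonormalize them in order to obtain $z_1,\dots,z_k$. If a vector lies in the span of the earlier $z_t$, choose a new orthogonal unit vector by a fixed rule. Define
$$x_t=Q^\top z_t,\qquad V_t=\operatorname{span}\{u_0,\ x_i,\ Ax_i: i\le t\},\qquad s_t=\operatorname{dist}(x_t,V_{t-1}).$$

The next lemma is the only place where the bit budget enters.

**Lemma 3.** All $s_t$ are positive almost surely. With probability at least $7/8$,
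$$\sum_{t=1}^k\log\frac1{s_t}\le\frac{2M}r+\frac12 .$$

*Proof.* Fix one of the at most $2^M$ transcripts, say $\pi$. Run the query rule of node 1 and the output rule as if the messages were $\pi$, whatever $(O,Q)$ is. Mark the resulting quantities with a superscript $\pi$.

In this run, the first $t-1$ responses of node 1 are determined by $O$ and $x^\pi_1,\dots,x^\pi_{t-1}$. So is $z_t^\pi$. Condition on these data. By Fact 1, $x_t^\pi$ is uniform on the unit sphere orthogonal to $x_1^\pi,\dots,x_{t-1}^\pi$.

Inside that orthogonal complement, $V^\pi_{t-1}$ occupies a fixed subspace of dimension at most $t$. Enlarge it to dimension $2k$, and apply (2) with $s=r-t+1$ and $a=r/4$. Since $s/2-k\ge r/3$, the conditional expectation of $(s_t^\pi)^{-r/2}$ is at most $4^k$.

The actual run coincides with the run for its own transcript. Hence
$$\mathbb E\prod_ts_t^{-r/2}\le\sum_\pi\mathbb E\prod_t(s_t^\pi)^{-r/2}\le2^M4^{k^2}.$$
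Markov's inequality and $r\ge8k^2+12$ finish the proof. ∎

Let $g_t$ be the unit vector along the component of $x_t$ orthogonal to $V_{t-1}$. Consider the family
$$\mathcal F=\{u_j:0\le j<L\}\ \cup\ \{w_j^{-1/2}A^jg_t:\ 0\le j<k,\ 1\le t\le k\},$$
and let $\Gamma$ be its Gram matrix.

**Lemma 4.** With probability at least $7/8$, we have $\|\Gamma-I\|\le1/(2k)$.

*Proof.* Condition on $U=QO^\top$. Then $\mathcal T_2$ is known, $Q$ is still Haar, and $O=U^\top Q$. The entire run, including all messages, can be simulated by successively observing
$$Qu_0,\quad Q^\top z_1,\quad QAx_1,\quad Q^\top z_2,\quad QAx_2,\quad\dots$$
Before step $t$, these observations specify the restriction of $Q$ to $V_{t-1}$. They also determine $z_t$ and $g_1,\dots,g_{t-1}$. By Fact 1, $g_t$ is conditionally uniform on the unit sphere of $V_{t-1}^\perp$, a subspace of codimension less than $2k$.

We claim that every entry of $\Gamma-I$ has second moment $O(L^2/r)$. Entries between two vectors $u_j$ vanish.

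Consider an entry pairing $w_i^{-1/2}A^ig_t$ with some $u_j$, or with a vector built from an earlier $g_{t'}$. It has the form $\langle g_t,y\rangle$, where $y$ is determined by the past. By Lemma 2(b), $\|y\|\le m+1\le L$, so Fact 2 gives the claim.

The remaining entries of $\Gamma$ are $g_t^\top Fg_t$, where $F=(w_iw_j)^{-1/2}(A^i)^\top A^j$ and $\|F\|\le L$. Their conditional variance is $O(L^2/r)$. Since $S^{j-i}$ has trace zero for $0<|i-j|<k$, the block $J\otimes S$ contributes exactly $(r-L)\mathbf 1_{i=j}$ to $\operatorname{tr}F$. The block $Z$ and the projection onto $V_{t-1}^\perp$ change the trace by at most $(L+2k)L$. The conditional mean is therefore $\mathbf 1_{i=j}+O(L^2/r)$. As $r\ge L^2$, the claim follows.

The family has at most $2L^2$ members, so $\mathbb E\|\Gamma-I\|_F^2=O(L^6/r)$. By Markov's inequality, the conclusion fails with probability $O(L^8/r)$. This is at most $1/8$ for large $C_0$. ∎

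### B.3 From precision to degree

With probability at least $1/4$, the method succeeds and the conclusions of Lemmas 3 and 4 both hold. Fix such an outcome. The rest of the proof is deterministic.

**Step 1: a recursion for the queries.** Let $X$ and $G$ have columns $x_t$ and $g_t$. By induction, $V_t=\operatorname{span}\{u_0,g_i,Ax_i:i\le t\}$. Hence
$$X=u_0\beta^\top+G\Lambda+AXH,$$
where $\beta\in\mathbb R^k$, the matrix $\Lambda$ is upper triangular with diagonal $(s_t)$, and $H$ is strictly upper triangular. Iterating this identity gives, for $y\in\mathbb R^k$,
$$Xy=\sum_{j<k}a_j(\beta^\top H^jy)\,u_j+\sum_{j<k}A^jG\Lambda H^jy.\tag{3}$$
This expands $Xy$ in the family $\mathcal F$. The squared length of its coefficient vector is
$$|y|^2:=y^\top Wy:=\sum_{j\ge0}\Big[a_j^2(\beta^\top H^jy)^2+w_j\|\Lambda H^jy\|^2\Big].\tag{4}$$
Since $\|Xy\|=\|y\|$, Lemma 4 yields
$$\Big(1-\frac1{2k}\Big)|y|^2\le\|y\|^2\le\Big(1+\frac1{2k}\Big)|y|^2.\tag{5}$$
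In particular, $\det W\le(1-\frac1{2k})^{-k}\le2$. From (4), $a_{j+1}\ge qa_j$ and $w_{j+1}\ge q^2w_j$, we obtain
$$\|\Lambda y\|^2+q^2|Hy|^2\le|y|^2,\qquad w_\ell\|\Lambda H^\ell y\|^2\le|y|^2.\tag{6}$$
The first inequality shows that $|H|\le1/q\le\sqrt2$.

Let $\lambda_1,\dots,\lambda_k\in(0,1]$ be the singular values of $\Lambda W^{-1/2}$. By Lemma 3,
$$\mathcal I:=\sum_i\log\frac1{\lambda_i}=\frac12\log\det W+\sum_t\log\frac1{s_t}\le\frac{2M}r+1.\tag{7}$$
It remains to bound $\mathcal I$ from below.

**Step 2: a power of $H$ is small on most directions.** Put $\ell=\max(1,\lfloor m/20\rfloor)$. Then $\ell\ge(m+1)/40\ge\log(2\chi)/200$. We show that Lemma 1 applies with
$$p\le5\mathcal I/\ell.\tag{8}$$

Suppose that $\ell=1$. At most $5\mathcal I$ singular values satisfy $\lambda_i^2<3/4$. So $\|\Lambda y\|^2\ge\frac34|y|^2$ on a subspace of codimension at most $5\mathcal I$. There the first inequality in (6) gives $|Hy|^2\le\frac12|y|^2$.

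Suppose that $\ell\ge2$. At most $4\mathcal I/\ell$ singular values are below $2^{-\ell/4}$. So $\|\Lambda y\|^2\ge2^{-\ell/2}|y|^2$ on a subspace $F'$ of codimension at most $4\mathcal I/\ell$. The subspace $\{y:H^\ell y\in F'\}$ has no larger codimension. On it, (6) and Lemma 2(b) give
$$|y|^2\ge\frac{4^\ell}2\,2^{-\ell/2}\,|H^\ell y|^2\ge2^\ell|H^\ell y|^2 .$$

**Step 3: accuracy requires a high degree.** Write $2Q^\top\hat z=Xy$. Success gives $\|Xy-x^\sharp\|\le2\varepsilon$, so (5) implies $1/2\le|y|^2\le9$. Expanding $Xy-x^\sharp$ in $\mathcal F$ by (3), and using Lemma 4, we get
$$\sum_{j<L}a_j^2\Big(\beta^\top H^jy-\frac1\sigma\Big)^2+\|\Lambda y\|^2\le8\varepsilon^2.\tag{9}$$
In particular, $\min_i\lambda_i\le4\varepsilon$. Thus $\mathcal I\ge6$.

Suppose that $|\beta^\top H^jy|\le1/(2\sigma)$ for all $j\ge D$. By Lemma 2(c), the sum in (9) is then at least $\varepsilon/16>8\varepsilon^2$, a contradiction. Hence, for some $j\ge N/16$,
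$$\frac1{2\sqrt N}\le\frac1{2\sigma}<|\beta^\top H^jy|\le|H^jy|\le3|H^j|.\tag{10}$$
Since $H^{K+1}=0$, this proves $K\ge N/16$.

**Step 4: conclusion.** Combine (10) with Lemma 1 and take logarithms. Using $\log34<5.1$ and $\log(1/0.9)>0.15$, we obtain
$$\ell+2040\,p\ \ge\ \frac{0.15}{16}N-\log(6\sqrt N).$$
For $N$ above an absolute constant $N_0$, the right side is at least $N/120$, while $\ell\le\max(1,m/20)\le N/240$. Then $p\ge N/(5\cdot10^5)$, and (8) gives $\mathcal I=\Omega(N\log(2\chi))$.

For $N\le N_0$, the same bound follows from $\mathcal I\ge6$ and $\log(2\chi)\le N$. Finally, (7) and $\mathcal I\ge6$ give
$$M\ge\frac{r\,\mathcal I}4=\Omega\big(dN\log(2\chi)\big).\qquad∎$$

## C Proof of Theorem 2

Put $\omega'=1/(6c^2\chi^2)$. One refinement step multiplies the mean of $v_i-z_i$ by $\omega/(1+\omega)$, and its mean square by at most the same factor. After $R$ steps,
$$\mathbb Ez_i=(1-\theta)v_i,\qquad \mathbb E\|z_i-\mathbb Ez_i\|^2\le(\theta-\theta^2)\|v_i\|^2 .$$
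Our choice of $R$ ensures $\theta/(1-\theta)\le\omega'$. Conditionally on the state at iteration $k$, the errors $\xi_i=h_i^{k+1}-\mathcal T_i(x^k)$ therefore satisfy
$$\mathbb E\xi_i=0,\qquad \mathbb E\|\xi_i\|^2\le\omega'\|v_i\|^2.\tag{11}$$

Let $\bar\xi$ be their average. Put $v=\mathcal T(x^k)-x^k$ and $E_k=\frac1n\sum_i\|\mathcal T_i(x^k)-h_i^k\|^2$. Then $x^{k+1}=x^k+(v+\bar\xi)/2$ and $\mathbb E\|\bar\xi\|^2\le\omega'E_k$. The parallelogram identity and Assumption 1 give
$$\mathbb E\|x^{k+1}-x^\star\|_P^2\le\Big(1-\frac\rho2\Big)\|x^k-x^\star\|_P^2-\frac14\|v\|_P^2+\frac{\chi^2\omega'}4E_k .$$
Assumption 2 gives
$$\mathbb EE_{k+1}\le2c^2\,\mathbb E\|x^{k+1}-x^k\|^2+2\omega'E_k\le\frac{c^2}2\|v\|^2+\frac52c^2\omega'E_k .$$
Hence $\Psi^k=\|x^k-x^\star\|_P^2+E_k/(2c^2)$ satisfies
$$\mathbb E\Psi^{k+1}\le\Big(1-\frac\rho2\Big)\|x^k-x^\star\|_P^2+\frac32\chi^2\omega'E_k\le\Big(1-\frac\rho2\Big)\Psi^k.\tag{12}$$
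Since $\Psi^0\le2\chi^2$, the first claim follows.

For the second claim, replace the refinement by a single rounding. Let $e$ be the integer with
$$2^e\le\max(\|v_i\|,\ \varepsilon\sqrt\rho/2)<2^{e+1}.$$
Round each coordinate of $v_i$, without bias, to an adjacent multiple of $2^e\sqrt{\omega'/d}$. Send $e$ and the resulting integer vector, and add the rounded vector to $h_i^k$.

Now (11) holds with $\|v_i\|^2+\rho\varepsilon^2/4$ in place of $\|v_i\|^2$. This adds at most $\rho\varepsilon^2/16$ to (12), so
$$\mathbb E\|x^K-x^\star\|^2\le2\chi^2(1-\rho/2)^K+\varepsilon^2/8 .$$
For some $K=O(N)$ this is at most $\varepsilon^2/4$, and Markov's inequality gives accuracy $\varepsilon$.

The integer vector has $\ell_1$ norm at most $(2/\sqrt{\omega'}+1)d\le6c\chi d$. There are at most $2^d\binom{\lfloor6c\chi d\rfloor+d}d\le(39c\chi)^d$ such vectors.

The rounding error never exceeds $\max(\|v_i\|,1)$. So $\max(1,\|x^k\|,\max_i\|h_i^k\|)$ grows by a factor of at most $5c$ per iteration, and $e$ takes $O(N\log(2c))$ values. Each of the $nK$ messages therefore needs $O(d\log(2c\chi)+\log N)$ bits. ∎

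## D Proof of Theorem 3

Take $m$ and $J$ from Appendix B, and let $\mathcal T(x)=e_m+J(x-e_m)$. By Lemma 2(a), Assumptions 1 and 2 hold with $c=3$ and $x^\star=e_m$. Let $\mathcal C(v)=v+\zeta\sqrt\omega\,\|v\|e_0$, where $\zeta$ is a uniform random sign.

Put $v^k=\mathcal T(x^k)-h^k$, and suppose that $\sum_k\mathbb E\|x^k-x^\star\|^2$ is finite. Since $\mathbb E\|x^{k+1}-x^\star\|^2\ge\eta^2\omega\,\mathbb E\|v^k\|^2$, the sum $\Sigma=\sum_k\mathbb E\|v^k\|^2$ is finite too.

Iteration (1) is a linear system driven by the martingale differences $\mu_k=\zeta_k\sqrt\omega\|v^k\|$. Thus $v^k=\mathbb Ev^k+\sum_{i<k}\mu_if_{k-i}$, where the deterministic vectors $f_j$, $j\ge1$, are given by
$$y_j=\eta\big((1-\eta)I+\eta J\big)^{j-1}e_0,\qquad f_j=Jy_j-\alpha\Big(e_0+\sum_{i<j}f_i\Big).$$
Orthogonality of the $\mu_i$ yields $\Sigma\ge\|v^0\|^2+\omega\Sigma\sum_j\|f_j\|^2$. As $v^0=\rho e_m\ne0$, it follows that $\sum_j\|f_j\|^2<1/\omega\le8$. Consequently,
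$$\|Jy_j\|\le1+\sum_{i\le j}\|f_i\|\le1+\sqrt{8j}.\tag{13}$$

Take $j=\lceil m/(2\eta)\rceil+1$, so that $j\le m/\eta$. Then $Jy_j=\eta\,\mathbb E[J^{Y+1}e_0]$ with $Y\sim\mathrm{Bin}(j-1,\eta)$. For large $m$, Chebyshev's inequality gives $m/4\le Y\le m-1$ with probability at least $1/2$. All entries of $J$ are nonnegative, so the $m+1$ coordinates of $Jy_j$ sum to at least $\eta2^{m/4}$. With (13), this gives
$$\frac{\eta\,2^{m/4}}{\sqrt{m+1}}\le4\sqrt{\frac m\eta},\qquad\text{and hence}\qquad \eta\le(4(m+1))^{2/3}\,2^{-m/6}.$$
Since $m=\lfloor\log_9\chi\rfloor$ and $6\log9<20$, we get $\eta\le\chi^{-1/20}$ for large $\chi$. Finally, $\mathbb Ex^k-x^\star=-(1-\eta\rho)^ke_m$, and Jensen's inequality completes the proof. ∎
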